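\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Top}{\widehat{M}}
\newcommand{\MCTopM}{\textnormal{MCTopM}}
\newcommand{\klUCB}{\textnormal{kl-UCB}}

\title{A Short Regret Analysis of MCTopM for Multi-Player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-player bandits, several agents must learn the best arms and share them without a central controller. Besson and Kaufmann introduced the \MCTopM{} algorithm for this task, with a logarithmic regret guarantee for \klUCB{} indices. We give a short, self-contained proof of this guarantee. It charges the collisions to the selections of sub-optimal arms, and its only deviation inequality is Chernoff's bound. The proof covers arms with equal means, which the theorem allows but the original argument leaves out. The resulting constant involves no gap between two optimal arms or between two sub-optimal arms.
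\end{abstract}

\noindent\textbf{Keywords:} Multi-player bandits; Decentralized learning; Collisions; kl-UCB.

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly samples one of $K$ unknown distributions and tries to collect as much reward as possible \citep{Robbins52}. Her regret must in general grow logarithmically with time \citep{LR85}. For Bernoulli rewards, the \klUCB{} index policy attains the best possible constant \citep{GC11,Cappe13}.

Radio devices that share a set of channels lead to a version with $M$ players, who earn nothing when they select the same arm \citep{LZ10,Anandkumar11}. Each player must then both learn the $M$ best arms and avoid the other players. The \MCTopM{} algorithm of \citet{BK18} does so by combining an index policy with the Musical Chairs rule of \citet{Rosenski16}. Later developments are surveyed by \citet{BP24}.

\citet{BK18} state two theorems. Their Theorem~6 is a lower bound for decentralized strategies, and it is now known to be false, because collisions can carry information \citep{BP19,PW19}. Our subject is their main positive result, Theorem~11: the regret of \MCTopM-\klUCB{} is logarithmic whenever the $M$-th and $(M+1)$-th largest means differ.

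The original proof is the only one we know of. It starts from an exact decomposition of the regret into three terms. It imports two estimates from \citet{Cappe13}, one of which rests on a self-normalized deviation inequality. It then counts index crossings for every pair of arms, and studies the excursions of a state machine with five transitions. The crossing count (their Lemma~9) treats only pairs with different means, so it does not cover all the instances in the statement.

In this paper, we replace the decomposition by a counting remark, the imported estimates by Chernoff's bound, and the excursions by one linear inequality. For distinct means, a few more lines already give the theorem, with a collision bound of order $M^2$ instead of $M^3$. For arbitrary means, we use the following observation in place of the crossing count. A player is pushed off an optimal arm only when she ranks a sub-optimal arm among her top $M$. If she then collides, she has a fair chance of selecting a sub-optimal arm, and such selections are rare.

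Several ingredients are borrowed. Lemma~\ref{lem:regret} is essentially Proposition~1 of \citet{Anandkumar11}. Lemma~\ref{lem:index} adapts the textbook analysis of \klUCB{} \citep[Chapter~10]{LS20}. The two facts behind Lemma~\ref{lem:balance}, that collisions need an unfixed player and that a redraw finds a free arm with probability at least $1/M$, are used by \citet{BK18}. The new step is the charging argument of Lemmas~\ref{lem:step} and~\ref{lem:charge}.

Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:reduction} reduces the regret to one kind of collision, which Section~\ref{sec:analysis} controls to obtain the theorem. All lemmas are proved in Appendices~\ref{app:reduction} and~\ref{app:analysis}.

\section{Multi-Player Bandit Model and the MCTopM Algorithm}
\label{sec:model}

There are $K$ arms and $M\le K$ players. The variables $Y_{k,t}$ are independent and Bernoulli, with means $\mu_k\in[0,1]$. At round $t\ge1$, player $j$ selects an arm $A^j(t)$, and she \emph{collides} if another player selects it too. Her reward $r^j(t)$ is $0$ if she collides and $Y_{A^j(t),t}$ otherwise. She observes $Y_{A^j(t),t}$ and whether she collided, which are the two inputs of the algorithm.

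Write $\mu_1^*\ge\dots\ge\mu_K^*$ for the ordered means. Let $\cP_M$ be the set of instances with $\mu_M^*>\mu_{M+1}^*$, with no condition if $M=K$. Throughout, $\bmu\in\cP_M$. The $M$ best arms are called \emph{good} and the others \emph{bad}. The regret is
\[
R_T:=T\sum_{m=1}^M\mu_m^*-\E\Big[\sum_{t=1}^T\sum_{j=1}^M r^j(t)\Big].
\]

We drop the superscript $j$ when only one player is involved. Suppose that she has selected arm $k$ a total of $T_k(t)$ times up to round $t$, and that the values $Y_{k,s}$ she observed have mean $\widehat\mu_k(t)$. Her \klUCB{} index is
\[
g_k(t):=\max\big\{q\in[0,1]:\ T_k(t)\,\kl(\widehat\mu_k(t),q)\le f(t)\big\},
\]
where $\kl(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\in[0,\infty]$. As in \citet{BK18}, $f(t):=\log t+3\log\log t$, and we set $f(t):=f(3)$ for $t<3$. An arm that has never been selected has index $1$. An arm of mean $1$ has index $1$ at all times, almost surely. We use freely that $\kl$ is jointly convex and that, for $p\le q$, it is non-increasing in $p$ and non-decreasing in $q$. We set $1/\infty:=0$.

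Let $\Top(t)$ be a set of $M$ arms with the largest indices $g_k(t)$, with ties broken by any rule based on the past. Under \MCTopM{} \citep[Algorithm~1]{BK18}, each player starts \emph{unfixed} on a uniformly random arm. After round $t$, with $k=A(t)$, she follows the first rule that applies, using her own independent randomness.
\begin{itemize}
\item \textbf{Eviction.} If $k\notin\Top(t)$, draw $A(t+1)$ uniformly from $\{\ell\in\Top(t): g_\ell(t-1)\le g_k(t-1)\}$.
\item \textbf{Redraw.} If she is unfixed and collides at round $t$, draw $A(t+1)$ uniformly from $\Top(t)$.
\item \textbf{Stay.} Otherwise, $A(t+1)=k$.
\end{itemize}
We call an eviction or a redraw a \emph{move} at round $t$, and the set it draws from is its \emph{menu}. The player is unfixed at round $t+1$ if she moves at round $t$, and \emph{fixed} if she stays.

The menu of an eviction is non-empty. For $t=1$ it is $\Top(1)$. For $t\ge2$ we have $k\in\Top(t-1)\setminus\Top(t)$, so some arm has entered the top set, and that arm is on the menu. An eviction at round $t$ therefore leads from $k$ to an arm $\ell\ne k$ such that
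\begin{equation}\label{eq:cross}
g_\ell(t-1)\le g_k(t-1)\qquad\text{and}\qquad g_\ell(t)\ge g_k(t).
\end{equation}

\section{From the Regret to the Evictions}
\label{sec:reduction}

\subsection{A Simple Regret Inequality}

Let $B^j(T)$ be the number of rounds $t\le T$ at which player $j$ selects a bad arm. Let $\cC(T)$ be the number of pairs $(j,t)$ with $t\le T$ such that player $j$ collides at round $t$.

\begin{lemma}[proved in Appendix~\ref{proof:regret}]\label{lem:regret}
For any strategy, $R_T\le\mu_1^*\big(\sum_{j}\E[B^j(T)]+\E[\cC(T)]\big)$.
\end{lemma}

\subsection{Selections of an Overrated Arm}

The next lemma is the only place where concentration is used. For a given player and $\mu_k<x\le1$, let $N_{k,x}(T)$ count the rounds $t\le T$ such that $A(t)=k$ and
\[
g_k(t-1)\ge x\qquad\text{or}\qquad g_k(t-1)\ge g_m(t-1)\ \text{ for some arm $m$ with }\mu_m\ge x .
\]

\begin{lemma}[proved in Appendix~\ref{proof:index}]\label{lem:index}
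For any strategy, $\E[N_{k,x}(T)]\le\dfrac{\log T}{\kl(\mu_k,x)}+o(\log T)$.
\end{lemma}

If \MCTopM{} selects a bad arm $k$ at a round $t\ge2$, then $\Top(t-1)$ contains $k$ and so misses a good arm. This round is counted by $N_{k,\mu_M^*}$. Hence
\begin{equation}\label{eq:bad}
\E[B(T)]\le H\log T+o(\log T),\qquad\text{where } H:=\sum_{k\text{ bad}}\frac1{\kl(\mu_k,\mu_M^*)} .
\end{equation}
The leading constant is the one given by Lemma~8 of \citet{BK18}.

\subsection{Towards a Bound on the Collisions}
\label{sub:balance}

From now on, all players use \MCTopM-\klUCB. Let $V^j(T)$ be the number of rounds $t<T$ such that player $j$ is evicted at round $t$ and collides at round $t+1$.

\begin{lemma}[proved in Appendix~\ref{proof:balance}]\label{lem:balance}
$\E[\cC(T)]\le 2M\sum_{j}\big(1+\E[V^j(T)]\big)$.
\end{lemma}

\paragraph{A shortcut for distinct means.}
If all means are distinct, the crossing idea of \citet{BK18} concludes at once. Consider an eviction from $k$ to $\ell$ at round $t$. By \eqref{eq:cross}, round $t$ is counted by $N_{k,\mu_\ell}$ if $\mu_k<\mu_\ell$, and round $t+1$ is counted by $N_{\ell,\mu_k}$ if $\mu_\ell<\mu_k$. Each round is used at most twice, so $V(T)\le2\sum_{\mu_a<\mu_b}N_{a,\mu_b}(T)$ and
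\begin{equation}\label{eq:distinct}
\E[\cC(T)]\le 4M^2\sum_{a,b:\ \mu_a<\mu_b}\frac{\log T}{\kl(\mu_a,\mu_b)}+o(\log T).
\end{equation}
This is their Lemma~10 with $4M^2$ in place of $M^2(2M+1)$. The regret is then logarithmic by Lemma~\ref{lem:regret} and \eqref{eq:bad}. The general proof below does not use this shortcut.

\section{Regret Analysis for Arbitrary Means}
\label{sec:analysis}

Fix $\delta\in(0,1/2)$ such that no mean lies in $[1-2\delta,1)$. Since $f(t+1)-f(t-1)=O(1/t)$ and $f(t)\to\infty$, there is an integer $t_0\ge2$ such that
\begin{equation}\label{eq:slow}
f(t+1)\le(1+\delta/t)\,f(t-1)\qquad\text{for all }t\ge t_0 .
\end{equation}

\subsection{One Step of the kl-UCB Indices}

The following deterministic lemma says that one observation moves an index more than the growth of $f$ does. Part~(b) resembles the stay-on-a-winner rule of Bayesian bandits \citep{BF85}.

\begin{lemma}[proved in Appendix~\ref{proof:step}]\label{lem:step}
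Let $t\ge t_0$, $k=A(t)$ and $q=g_k(t-1)$.
\begin{itemize}
\item[\textup{(a)}] For every $\ell\ne k$, $\ g_\ell(t-1)\le g_\ell(t)\le(1+\delta/t)\,g_\ell(t-1)$.
\item[\textup{(b)}] If $q\le1-\delta$ and $Y_{k,t}=1$, then the player is not evicted at round $t$.
\item[\textup{(c)}] If $q\le1-\delta$, $Y_{k,t}=0$ and $A(t+1)\ne k$, then $g_k(t+1)\le q$.
\end{itemize}
\end{lemma}

\subsection{Charging Collisions to Bad Selections}

Call round $t$ \emph{exceptional} for a player if $t<t_0$, or $A(t)$ is bad, or $1-2\delta<g_{A(t)}(t-1)<1$. The last case does not occur for an arm of mean $1$. The number $X(T)$ of exceptional rounds $t\le T$ thus satisfies
\begin{equation}\label{eq:X}
X(T)\le t_0+B(T)+\sum_{k:\ \mu_k<1}N_{k,1-2\delta}(T).
\end{equation}
For an eviction at any other round, Lemma~\ref{lem:step} leaves two possibilities. Either a bad arm is on the menu, or a collision at the next round puts a bad arm on the next menu with probability at least $\mu_M^*$. This gives the key inequality.

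\begin{lemma}[proved in Appendix~\ref{proof:charge}]\label{lem:charge}
If $\mu_M^*>0$, then for every player and every $T$,
\[
\E[V(T)]\le\E[X(T)]+\frac{M}{\mu_M^*}\,\E[B(T+1)].
\]
\end{lemma}

We now obtain Theorem~11 of \citet{BK18}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $M\le K$ and $\bmu\in\cP_M$, and let every player use \MCTopM-\klUCB. If $M=K$, then $R_T\le2M^2$. If $M<K$, then
\[
R_T\le G_{M,\bmu}\log T+o(\log T),\qquad\text{with }\ G_{M,\bmu}:=5M^3\,\frac{\mu_1^*}{\mu_M^*}\sum_{k\textup{ bad}}\frac1{\kl(\mu_k,\mu_M^*)} .
\]
\end{theorem}

\begin{proof}
If $M=K$, there are no bad arms and no evictions, so Lemmas~\ref{lem:regret} and~\ref{lem:balance} give $R_T\le2M^2$.

If $M<K$, then $\mu_M^*>\mu_{M+1}^*\ge0$. Lemma~\ref{lem:charge}, combined with \eqref{eq:X}, \eqref{eq:bad} and Lemma~\ref{lem:index}, gives
\[
\limsup_{T\to\infty}\frac{\E[V^j(T)]}{\log T}\le\Big(1+\frac M{\mu_M^*}\Big)H+\sum_{k:\ \mu_k<1}\frac1{\kl(\mu_k,1-2\delta)} .
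\]
The left side does not depend on $\delta$, and the last sum tends to $0$ with $\delta$. By Lemmas~\ref{lem:regret} and~\ref{lem:balance} and \eqref{eq:bad},
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\mu_1^*\Big(M+2M^2+\frac{2M^3}{\mu_M^*}\Big)H\le G_{M,\bmu}.\qedhere
\]
\end{proof}

\subsection{Discussion on Equal Means and on Feedback}
\label{sub:discussion}

Equal means cannot be handled by an argument valid for every upper confidence index and every tie-breaking rule. Take $M=2$, $\bmu=(1,1,0)$ and the indices $\widehat\mu_k(t)+\sqrt{f(t)/(2T_k(t))}$, which are infinite when $T_k(t)=0$. Break ties against the current arm. With positive probability, both players begin with the arms $1,2,1$. From then on they are evicted at every round, and arm $3$ stays in their top sets without being on a menu. They alternate between arms $1$ and $2$ and collide forever.

Like the algorithm as originally stated, Theorem~\ref{thm:main} uses the collision indicator of every round. \citet{BK18} also consider a model in which this indicator is hidden when $Y_{A(t),t}=0$, and the redraw rule then needs a convention. Treating a hidden collision as no collision fails: for $M=K=2$ and $\bmu=(1/2,1/2)$, two players can become fixed on the same arm forever. If an unfixed player instead redraws after any zero reward, our proof still gives logarithmic regret whenever $\mu_M^*>0$, which is automatic for $M<K$. The small change is given in Appendix~\ref{app:feedback}.

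\section{Conclusion and future work}

The regret guarantee of \MCTopM-\klUCB{} follows from Chernoff's bound, the convexity of $\kl$ and two counting inequalities, for every instance in $\cP_M$. Theorem~\ref{thm:main} has a factor $M^3$ and compares the bad arms only with the $M$-th best arm, whereas \eqref{eq:distinct} has a factor $M^2$ and involves all pairs of arms. We do not know whether one bound can have both advantages. It would also be useful to find a substitute for Lemma~\ref{lem:step} beyond Bernoulli rewards.

\appendix

\section{Proofs for the Reduction to Evictions}
\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:regret}}
\label{proof:regret}

Given the selections at round $t$, each good arm $k$ selected by exactly one player yields $\mu_k$ in expectation. Each other good arm adds at most $\mu_1^*$ to the regret. There are $M$ good arms and $M$ players, so the number of these other arms equals the number of players who are not alone on a good arm. Every such player is on a bad arm or collides. Summing over $t$ gives the result. \qed

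\subsection{Proof of Lemma~\ref{lem:index}}
\label{proof:index}

Arms are selected before the rewards of the round are drawn. The successive observations of arm $m$ by the player therefore form the beginning of an i.i.d.\ Bernoulli sequence of mean $\mu_m$. Let $\widehat\mu_{m,n}$ be the mean of its first $n$ terms. Chernoff's bound \citep[Theorem~1]{Hoeffding63} states that $e^{-n\,\kl(a,\mu_m)}$ bounds $\Pr(\widehat\mu_{m,n}\le a)$ when $a\le\mu_m$, and bounds $\Pr(\widehat\mu_{m,n}\ge a)$ when $a\ge\mu_m$. Fix $\mu_k<y<z<x$.

\emph{An arm $m$ with $\mu_m\ge x$ rarely has its index below $z$.} This never happens if $\mu_m=1$, so let $\mu_m<1$. If $g_m(t)<z$, then for some $n\ge1$ the value $p=\widehat\mu_{m,n}$ satisfies $p<z$ and $n\,\kl(p,z)>f(t)$. The function $p\mapsto\kl(p,\mu_m)-\kl(p,z)$ is affine and decreasing, so any such $p$ satisfies
\[
n\,\kl(p,\mu_m)\ge f(t)+n\,\kl(z,\mu_m).
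\]
For each $n$, apply Chernoff's bound at the largest such $p$ in $\{0,1/n,\dots,1\}$, if there is one. This gives
\[
\sum_{t\ge0}\Pr\big(g_m(t)<z\big)\le\sum_{t\ge0}e^{-f(t)}\sum_{n\ge1}e^{-n\,\kl(z,\mu_m)}<\infty,
\]
because $e^{-f(t)}=1/(t\log^3t)$ for $t\ge3$. Apart from $O(1)$ rounds in expectation, the rounds counted by $N_{k,x}(T)$ thus satisfy $A(t)=k$ and $g_k(t-1)\ge z$.

\emph{Arm $k$ is rarely selected with an index at least $z$.} These rounds have distinct values of $n=T_k(t-1)$. If $n\ge1$ and $\widehat\mu_{k,n}\le y$, then $n\,\kl(y,z)\le n\,\kl(\widehat\mu_{k,n},g_k(t-1))\le f(T)$. Hence
\[
\E[N_{k,x}(T)]\le O(1)+\frac{f(T)}{\kl(y,z)}+\sum_{n\ge1}\Pr(\widehat\mu_{k,n}>y).
\]
The series converges by Chernoff's bound. Divide by $\log T$, let $T\to\infty$, and then let $y\downarrow\mu_k$ and $z\uparrow x$. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}
\label{proof:balance}

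Two fixed players never share an arm. Indeed, if they did at round $t+1$, both would have stayed on this arm despite colliding at round $t$, so both were already fixed on it at round $t$. Going back in time gives a contradiction, as nobody is fixed at round $1$. At least half of the players in any collision are therefore unfixed. Let $D^j(T)$ count the rounds $t\le T$ at which player $j$ is unfixed and collides. Then $\cC(T)\le2\sum_jD^j(T)$.

Fix a player. A round counted by $D(T)$ is the first round, or follows an eviction, or follows a redraw. There are at most $D(T)$ redraws up to round $T$. Given the past and the next selections of the other $M-1$ players, a redraw is uniform on $M$ arms, of which at least one is free. Thus
\[
\E[D(T)]\le1+\E[V(T)]+\Big(1-\frac1M\Big)\E[D(T)].
\]
Since $D(T)\le T$, we can rearrange to get $\E[D(T)]\le M(1+\E[V(T)])$. \qed

\section{Proofs for the Charging Argument}
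\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{proof:step}

(a) The observations of arm $\ell$ do not change at round $t$. For fixed $n$ and $p$, the function $\varphi(u)=\max\{v\in[0,1]:n\,\kl(p,v)\le u\}$ is non-negative and non-decreasing on $[0,\infty)$. It is concave because $\kl(p,\cdot)$ is convex. So $\varphi(u)\le\varphi(\lambda u)\le\lambda\varphi(u)$ for $\lambda\ge1$, and \eqref{eq:slow} gives the claim.

For (b) and (c), let $n=T_k(t-1)$ and $p=\widehat\mu_k(t-1)$. As $q<1$, we have $1\le n<t$, $p\le q$ and, by continuity, $n\,\kl(p,q)=f(t-1)$.

(b) The new empirical mean is $(np+1)/(n+1)$. By joint convexity,
\[
(n+1)\,\kl\Big(\frac{np+1}{n+1},\frac{nq+1}{n+1}\Big)\le n\,\kl(p,q)+\kl(1,1)\le f(t).
\]
Hence $g_k(t)\ge q+(1-q)/(n+1)\ge q+\delta/t$. By \eqref{eq:cross} and (a), an eviction to an arm $\ell$ would give $g_k(t)\le g_\ell(t)\le(1+\delta/t)q<q+\delta/t$, a contradiction.

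(c) After round $t+1$, arm $k$ has $n+1$ observations, with a mean $p'\le p$. By \eqref{eq:slow},
\[
(n+1)\,\kl(p',q)\ge(n+1)\,\kl(p,q)=(1+1/n)\,f(t-1)>f(t+1).
\]
As $p'\le q$, this implies $g_k(t+1)\le q$. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}
\label{proof:charge}

Call a move \emph{risky} if its menu contains a bad arm. Let $Z_e$ and $Z_r$ count the risky evictions and the risky redraws at rounds $t\le T$. A menu has at most $M$ arms, so a risky move selects a bad arm with conditional probability at least $1/M$. Therefore
\begin{equation}\label{eq:risky}
\E[Z_e+Z_r]\le M\,\E[B(T+1)].
\end{equation}
Call an eviction \emph{plain} if it is not risky and its round is not exceptional.

\medskip
\noindent\textbf{Claim.} \emph{After a plain eviction at round $t$, the set $\Top(t+1)$ contains a bad arm. If moreover $Y_{A(t+1),t+1}=1$, the player is not evicted at round $t+1$.}
\medskip

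To see this, let $k=A(t)$, $\ell=A(t+1)$ and $q=g_k(t-1)$. The arms $k$ and $\ell$ are good and distinct. Since $\Top(t)$ misses $k$, it contains a bad arm $b$. This arm is not on the menu, so $q<g_b(t-1)\le1$. The round is not exceptional, so $q\le1-2\delta$.

The player was evicted, so $Y_{k,t}=0$ by Lemma~\ref{lem:step}(b). Arm $b$ is selected neither at round $t$ nor at round $t+1$. Parts (c) and (a) of the lemma then give
\[
g_k(t+1)\le q<g_b(t-1)\le g_b(t+1).
\]
A bad arm has a strictly larger index than a good arm, so $\Top(t+1)$ is not the set of good arms. This proves the first assertion. For the second, \eqref{eq:cross} and part (a) give $g_\ell(t)\le(1+\delta/t)q\le1-\delta$, so part (b) applies at round $t+1$. The claim is proved.

Let $W$ count the plain evictions at rounds $t<T$ that are followed by a collision at round $t+1$. Whether round $t$ is counted is decided before the variables $Y_{\cdot,t+1}$ are drawn. If it is counted, then $A(t+1)$ is good, so $Y_{A(t+1),t+1}=1$ with conditional probability at least $\mu_M^*$. In that case, at round $t+1$ the player is unfixed, collides and, by the claim, is not evicted. She therefore redraws, and the claim shows that this redraw is risky. Summing over $t$ gives $\mu_M^*\,\E[W]\le\E[Z_r]$.

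Finally, $V(T)\le X(T)+Z_e+W$. Hence $\E[V(T)]\le\E[X(T)]+\E[Z_e+Z_r]/\mu_M^*$, and \eqref{eq:risky} concludes. \qed

\section{Additional Discussion on Hidden Collisions}
\label{app:feedback}

This appendix is not needed for Theorem~\ref{thm:main}. Assume $\mu_M^*>0$, and replace ``collides'' by ``receives a zero reward'' in the redraw rule. Lemmas~\ref{lem:regret}, \ref{lem:index} and~\ref{lem:step} and all of Appendix~\ref{proof:charge} hold as they stand. A collision forces a zero reward, so two fixed players still never share an arm. Hence $\cC(T)\le2\sum_jU^j$, where $U^j$ counts the rounds $t\le T$ at which player $j$ is unfixed and either collides or redraws.

Apart from the first round, each round counted by $U$ follows a move. There are three cases.
\begin{itemize}
\item Risky moves and evictions at exceptional rounds contribute at most $Z_e+Z_r+X(T)$.
\item Plain evictions contribute at most $W+Z_r$, since a redraw at the next round is risky by the claim.
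\item There are at most $U$ other redraws. Each lands on a free good arm and earns a reward $1$ with conditional probability at least $\mu_M^*/M$, and then the next round is not counted.
\end{itemize}
Rearranging as in Appendix~\ref{proof:balance} gives
\[
\E[U]\le\frac M{\mu_M^*}\Big(1+\E\big[X(T)+Z_e+2Z_r+W\big]\Big)=O(\log T).
\]
Lemma~\ref{lem:regret} and \eqref{eq:bad} then yield $R_T=O(\log T)$.

\end{document}
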